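# Convergence and Divergence Theorems for Pseudomonotone Variational Inequality on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Wang (*Symmetry* 2023, 15, 2085) state that their viscosity type subgradient extragradient algorithm converges for solvable Lipschitz pseudomonotone variational inequalities on every finite dimensional Hadamard manifold. We show that this statement is false. For every admissible choice of the numerical parameters, there is an unconstrained problem on the hyperbolic plane whose iterates tend to infinity from all distant starting points. We then modify the line search and the second projection, and give a short convergence proof for the modified algorithm under the original assumptions. The modified line search uses lower bounds for the curvature on balls, but no global bound. On flat manifolds the two algorithms coincide, so there we obtain a short proof of the original statement.

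**Keywords:** variational inequality; pseudomonotone vector field; Hadamard manifold; subgradient extragradient algorithm; counterexample

## 1. Introduction

Let $M$ be a finite dimensional Hadamard manifold, $C\subset M$ a non-empty closed geodesic convex set, and $A$ a vector field on $M$. Write $\log_x=\exp_x^{-1}$. The variational inequality problem (VIP), posed in this setting by Németh [1], is to

$$\text{find } x\in C \text{ such that } \langle Ax,\log_x c\rangle\ge 0\quad\forall c\in C. \tag{1}$$

We write $\Omega$ for its set of solutions.

In linear spaces, Korpelevich's extragradient method [2] solves (1) with two projections onto $C$ per iteration. Censor, Gibali and Reich [3] replaced the second by a projection onto a half-space. Shehu and Iyiola [4] combined this with a line search and the viscosity step of Moudafi [5].

On manifolds, curvature enters the analysis. In 2012, Tang and Huang [6] treated pseudomonotone fields in constant curvature. Yao, Jin and Zhao [7] gave a Halpern type method for curvature bounded below. Zhang, Zhang and Sra [8] and Hu et al. [9] analyzed extragradient methods with curvature dependent constants, for saddle point problems and monotone fields respectively. In 2023, Ma and Wang [10, Theorem 1] stated that Algorithm 1 below, whose line search contains no curvature bound, converges under assumptions (C1)–(C5) of Section 3.

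Our aim was a simpler proof of that theorem. **The theorem is false as stated, so it cannot be proved at full strength.** We prove the following instead.

- Algorithm 1 can diverge on the hyperbolic plane under all the hypotheses of [10] (Theorem 3).
- A modification, Algorithm 2, converges under those hypotheses on every finite dimensional Hadamard manifold (Theorem 1). It takes local curvature bounds as an additional input.
- When $M$ is flat, the modification changes nothing, and the original theorem follows (Corollary 1).

The convergence proof consists of a projection estimate in one tangent space and one compactness argument. It does not use the two-case analysis of [10] or the sequence lemmas of Maingé [11] and Xu [12].

Several ideas come from earlier work. Taking the second step from the intermediate point is the correction introduced in [8], the closest predecessor of Algorithm 2. Our line search is a relative error test in the sense of Solodov and Svaiter [13]; see [14] for such tests in convex minimization on Hadamard manifolds. The last step of the proof is a descent argument of a familiar kind; compare [15].

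## 2. Preliminaries

We write $d$ for the distance and $P_{y,x}$ for parallel transport along the geodesic from $x$ to $y$. The maps $\exp$, $\log$ and $P$ are smooth in all their arguments. Closed balls are compact and geodesic convex. The gradient of $\frac12d^2(\cdot,p)$ at $x$ is $-\log_xp$.

**Definition 1.** A vector field $A$ is *pseudomonotone* if, for all $x,y\in M$,

$$\langle Ax,\log_xy\rangle\ge0\ \Longrightarrow\ \langle Ay,\log_yx\rangle\le0.$$

It is *$L$-Lipschitz continuous* if $\|P_{y,x}Ax-Ay\|\le L\,d(x,y)$ for all $x,y\in M$.

In particular, a pseudomonotone field satisfies

$$\langle Ay,\log_yp\rangle\le0\qquad\forall y\in C,\ p\in\Omega. \tag{2}$$

**Lemma 1** (standard; see [16,17]).

(i) *$\|\log_yx-\log_yp\|\le d(x,p)$ for all $x,y,p\in M$.*

(ii) *The function $d(\cdot,p)$ is convex along geodesics.*

(iii) *The metric projection $P_C$ onto a non-empty closed geodesic convex set $C$ is nonexpansive. If $y=P_Cu$, then $\langle\log_yu,\log_yc\rangle\le0$ for all $c\in C$.*

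(iv) *Let $y,z,p$ lie in a closed ball of radius $r$ on which the sectional curvature is at least $-k^2$, where $k\ge0$. Then*

$$d^2(z,p)\le d^2(y,p)-2\langle\log_yz,\log_yp\rangle+(1+2kr)\,d^2(y,z).$$

Item (iv) is Taylor's formula along the geodesic from $y$ to $z$. Indeed, at a point of the ball at distance $t$ from $p$, the Hessian comparison theorem bounds the Hessian of $\frac12d^2(\cdot,p)$ by $kt\coth(kt)\le1+2kr$. Compare [8, Lemma 4.5].

The next lemma identifies the limit. Convexity of $\Omega$ needs an argument, because the sets $\{p:\langle Ay,\log_yp\rangle\le0\}$ need not be convex. For monotone fields, see Li and Yao [18].

**Lemma 2.** *Let $A$ be continuous and pseudomonotone, let $\Omega\neq\emptyset$, and let $f:M\to M$ be a contraction with constant $\rho<1$. Then $\Omega$ is closed and geodesic convex, there is a unique point $q=P_\Omega f(q)$, and*

$$\langle\log_xf(x),\log_xq\rangle\ge(1-\rho)\,d^2(x,q)\qquad\forall x\in\Omega. \tag{3}$$

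**Proof.** Closedness follows from continuity. Let $p_0,p_1\in\Omega$, $t\in[0,1]$ and $m=\exp_{p_0}(t\log_{p_0}p_1)$. Put $\Phi=(1-t)d^2(\cdot,p_0)+t\,d^2(\cdot,p_1)$. Since $(1-t)\log_mp_0+t\log_mp_1=0$, Lemma 1(i) at $m$ gives $\Phi\ge\Phi(m)+d^2(\cdot,m)$.

Fix $c\in C$. For $\varepsilon>0$, let $y_\varepsilon$ minimize $\Phi+\varepsilon d^2(\cdot,c)$ over $M$. Then $d^2(y_\varepsilon,m)\le\varepsilon d^2(m,c)$. We may take $y_\varepsilon\in C$, because $P_C$ increases none of the three distances involved. The gradient vanishes at $y_\varepsilon$, so

$$(1-t)\log_{y_\varepsilon}p_0+t\log_{y_\varepsilon}p_1+\varepsilon\log_{y_\varepsilon}c=0.$$

By (2), $\langle Ay_\varepsilon,\log_{y_\varepsilon}c\rangle\ge0$. Letting $\varepsilon\to0$ shows that $m\in\Omega$. Thus $\Omega$ is convex, and the contraction $P_\Omega f$ has a unique fixed point $q$.

Let $x\in\Omega$. Items (i) and (iii) of Lemma 1 at $q$ give $d^2(f(q),x)\ge d^2(f(q),q)+d^2(x,q)$. Item (i) at $x$ then gives

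$$2\langle\log_xf(q),\log_xq\rangle\ge d^2(f(q),x)+d^2(x,q)-d^2(f(q),q)\ge2d^2(x,q).$$

Since $\|\log_xf(x)-\log_xf(q)\|\le\rho\,d(x,q)$, inequality (3) follows. □

## 3. Main Results

We keep the assumptions of [10].

**(C1)** $M$ is a finite dimensional Hadamard manifold, and $C\subset M$ is non-empty, closed and geodesic convex.

**(C2)** $A$ is a single-valued vector field.

**(C3)** $A$ is $L$-Lipschitz continuous and pseudomonotone on all of $M$.

**(C4)** $\Omega\ne\emptyset$.

**(C5)** $f:M\to M$ is a $\rho$-contraction, where $0\le\rho<1$.

Both algorithms use parameters $\gamma,\xi,\mu\in(0,1)$, a sequence $\{\alpha_n\}\subset(0,1)$ and a starting point $x_1\in M$. To a point $x$ and a trial step $\lambda$ we associate

$$u=\exp_x(-\lambda Ax),\qquad y=P_Cu,\qquad E=\log_yx-\lambda Ay-\log_yu. \tag{4}$$

We write $u_n,y_n,E_n$ when $x=x_n$ and $\lambda=\lambda_n$. In Euclidean space, $E=\lambda(Ax-Ay)$.

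> **Algorithm 1** (Ma and Wang [10]).
>
> **Step 1.** With $x=x_n$, let $\lambda_n$ be the largest $\lambda\in\{\gamma,\gamma\xi,\gamma\xi^2,\dots\}$ such that $\lambda\|P_{y,x}Ax-Ay\|\le\mu\,d(x,y)$.
>
> **Step 2.** Set $z_n=P_{T_n}\exp_{x_n}(-\lambda_nP_{x_n,y_n}Ay_n)$, where $T_n=\{p\in C:\langle\log_{y_n}u_n,\log_{y_n}p\rangle\le0\}$.
>
> **Step 3.** Set $x_{n+1}=\exp_{z_n}(\alpha_n\log_{z_n}f(x_n))$.

**Remark 1.** By Lemma 1(iii), the set $T_n$ as printed in [10] equals $C$. The discussion there suggests that $p\in M$ was intended in place of $p\in C$. Corollary 1 and Theorem 3 hold for both readings. We omit the instruction to stop when $x_n=y_n$; inequality (9) below shows that $x_n\in\Omega$ in that event.

To define the modification, fix $o\in C$. Choose a nondecreasing function $k\ge0$ such that the sectional curvature is at least $-k(r)^2$ on $\bar B(o,r)$. Such a function exists by compactness. Put $\zeta(r)=1+2rk(r)$, and choose radii $r_n\geq 0$ with

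$$r_n\to\infty,\qquad\alpha_n\zeta(r_n)\to0. \tag{5}$$

This is possible whenever $\alpha_n\to0$: take the largest integer $r_n\in[0,n]$ with $\zeta(r_n)\le\alpha_n^{-1/2}$. So (5) restricts neither $M$ nor $\{\alpha_n\}$.

> **Algorithm 2** (modified algorithm).
>
> **Step 1.** Put $R_n=\max\{r_n,\ 3d(x_n,o)+2\|Ax_n\|\}$ and $\zeta_n=\zeta(R_n)$. With $x=x_n$, let $\lambda_n$ be the largest $\lambda\in\{\gamma,\gamma\xi,\gamma\xi^2,\dots\}$ such that
> $$\sqrt{\zeta_n}\,\|E\|\le\mu\,d(x,y).$$
>
> **Step 2.** Let $W_n$ be $H_n=\{v\in T_{y_n}M:\langle\log_{y_n}u_n,v\rangle\le0\}$, or any closed convex set with $\log_{y_n}C\subset W_n\subset H_n$. With $\Pi_{W_n}$ the Euclidean projection in $T_{y_n}M$, set
> $$z_n=\exp_{y_n}\Pi_{W_n}(\log_{y_n}x_n-\lambda_nAy_n).$$
>
> **Step 3.** Set $x_{n+1}=\exp_{z_n}(\alpha_n\log_{z_n}f(x_n))$.

**Lemma 3.** *Assume (C1)–(C3). For each bounded set $B\subset M$ there is $K>0$ such that $\|E\|\le K\lambda\,d(x,y)$ for all $x\in B$ and $\lambda\in(0,1]$. Hence the line search in Algorithm 2 terminates, and*

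$$\lambda_n\ge\min\Big\{\gamma,\frac{\xi\mu}{K\sqrt{\zeta_n}}\Big\}\quad\text{whenever }x_n\in B.$$

**Proof.** For $v,w\in T_xM$ and $p=\exp_xw$, put

$$G_x(v,w)=P_{x,p}(\log_p\exp_xv-\log_px)-v.$$

This map is smooth in $(x,v,w)$ and vanishes when $v=0$ or $w=0$. Therefore

$$G_x(v,w)=\int_0^1\!\!\int_0^1\partial_1\partial_2G_x(sv,tw)[v,w]\,ds\,dt=O(\|v\|\,\|w\|),$$

uniformly for $x\in B$ and bounded $v,w$.

Take $v=-\lambda Ax$ and $w=\log_xy$. These are bounded, because $A$ is bounded on $B$ and

$$d(y,o)\le d(u,o)\le d(x,o)+\|Ax\|. \tag{6}$$

The identity $E=\lambda(P_{y,x}Ax-Ay)-P_{y,x}G_x(v,w)$ and (C3) now give the first claim. Thus every trial step $\lambda\le\mu/(K\sqrt{\zeta_n})$ is accepted, which gives the rest. □

**Theorem 1.** *Assume (C1)–(C5), $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then the sequence $\{x_n\}$ of Algorithm 2, with radii as in (5), converges to the solution $q=P_\Omega f(q)$ of VIP (1).*

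**Proof.** Put $\delta_n=d(x_n,y_n)$ and $D_n=d^2(x_n,q)$. We consider only $n$ so large that $r_n\ge d(o,q)$.

**Step 1.** We show that

$$d(y_n,z_n)\le\|E_n\|\le\delta_n,\qquad d^2(z_n,q)\le D_n-(1-\mu^2)\delta_n^2. \tag{7}$$

Drop the index $n$ and work in $T_yM$ with

$$a=\log_yx,\qquad w=\log_yq,\qquad b=a-\lambda Ay=\log_yu+E,\qquad v=\Pi_Wb=\log_yz.$$

By (2), $\langle b,w\rangle\ge\langle a,w\rangle$. Since $v\in H$, we also have $\langle b,v\rangle\le\langle E,v\rangle$. The projection inequality $\langle b-v,v'-v\rangle\le0$ holds for $v'=0$ and $v'=w$, both of which lie in $W$. It gives

$$\|v\|^2\le\langle E,v\rangle,\qquad\langle v,w\rangle\ge\langle a,w\rangle-\langle E,v\rangle+\|v\|^2.$$

The first inequality and the line search give $\|v\|\le\|E\|\le\delta$. By (6), $d(z,o)\le2d(y,o)+d(x,o)\le R$, so $y,z,q\in\bar B(o,R)$. Items (iv) and (i) of Lemma 1 now yield

$$\begin{aligned}
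d^2(z,q)&\le\|w\|^2-2\langle v,w\rangle+\zeta\|v\|^2\\
&\le\|w\|^2-2\langle a,w\rangle+\big(2\langle E,v\rangle-\|v\|^2\big)+(\zeta-1)\|v\|^2\\
&\le\|a-w\|^2-\delta^2+\zeta\|E\|^2\\
&\le d^2(x,q)-(1-\mu^2)\delta^2.
\end{aligned}$$

**Step 2.** We bound the iterates. By Lemma 1(ii) and (7),

$$d(x_{n+1},q)\le\big(1-(1-\rho)\alpha_n\big)d(x_n,q)+\alpha_nd(f(q),q)\le\max\Big\{d(x_n,q),\frac{d(f(q),q)}{1-\rho}\Big\}.$$

Hence $q$ and all the points $x_n,y_n,z_n,f(x_n)$ lie in one ball. It follows from (5) that $\alpha_n\zeta_n\to0$, and then from Lemma 3 that $\alpha_n/\lambda_n^2\to0$.

Apply Lemma 1(iv) in that ball to $z_n,x_{n+1},q$, and use (7). This gives

$$D_{n+1}\le D_n-(1-\mu^2)\delta_n^2-2\alpha_nh_n+O(\alpha_n^2), \tag{8}$$

where $h_n=\langle\log_{z_n}f(x_n),\log_{z_n}q\rangle$ is bounded.

**Step 3.** Fix $\varepsilon>0$. We claim that, for all large $n$,

$$D_n\ge\varepsilon\ \Longrightarrow\ D_{n+1}\le D_n-(1-\rho)\varepsilon\alpha_n.$$

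Otherwise, by (8), there is a subsequence along which $D_n\ge\varepsilon$ and

$$(1-\mu^2)\frac{\delta_n^2}{\alpha_n}+2h_n\le(1-\rho)\varepsilon+O(\alpha_n).$$

Along it, $\delta_n^2=O(\alpha_n)$, so $\delta_n/\lambda_n\to0$. By (7), we may pass to a further subsequence on which $x_n,y_n,z_n$ converge to one point $\bar x\in C$, with $d^2(\bar x,q)\ge\varepsilon$. For every $c\in C$, (4) and Lemma 1(iii) give

$$\langle Ay_n,\log_{y_n}c\rangle\ge\frac1{\lambda_n}\langle\log_{y_n}x_n-E_n,\log_{y_n}c\rangle\ge-\frac{2\delta_n}{\lambda_n}\,d(y_n,c). \tag{9}$$

Thus $\bar x\in\Omega$, and (3) gives $\lim h_n\ge(1-\rho)\varepsilon$. This contradicts $2h_n\le(1-\rho)\varepsilon+O(\alpha_n)$ and proves the claim.

Since $\sum\alpha_n=\infty$, the claim forces $D_n<\varepsilon$ for infinitely many $n$. By (8), $D_{n+1}\le D_n+\varepsilon$ for large $n$. Together with the claim, this shows that $D_n<2\varepsilon$ implies $D_{n+1}<2\varepsilon$ for large $n$. Hence $D_n<2\varepsilon$ eventually, and $x_n\to q$. □

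**Corollary 1.** *Assume (C1)–(C5), $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. If $M$ is flat, then the sequence of Algorithm 1 converges to $q=P_\Omega f(q)$.*

**Proof.** Here $M$ is isometric to a Euclidean space. Take $k=0$ and $W_n=T_n-y_n$. Then $\zeta_n=1$, $E=\lambda(Ax-Ay)$ and $z_n=P_{T_n}(x_n-\lambda_nAy_n)$, so Algorithm 2 is Algorithm 1. □

**Remark 2.**

1. Algorithm 2 uses neither $L$ nor a bound on the distance to $\Omega$.
2. For $W_n=H_n$, the second projection has a closed form on every $M$. No convexity of half-spaces in $M$ is needed.
3. On curved manifolds the steps $\lambda_n$ may tend to zero. If a number $r\ge d(o,q)$ is known, for instance when $C$ is bounded, the same proof works with $r_n\equiv r$, and then $\inf_n\lambda_n>0$.

## 4. Application to Constrained Convex Minimization Problem

**Theorem 2.** *Assume (C1), (C5), $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Let $g:M\to\mathbb R$ be geodesic convex and differentiable, with Lipschitz continuous gradient, and suppose that $g$ attains its minimum over $C$. Then Algorithm 2, with $A=\nabla g$ and radii as in (5), converges to a minimizer of $g$ over $C$.*

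**Proof.** Convexity gives $g(y)\ge g(x)+\langle\nabla g(x),\log_xy\rangle$. So if $\langle\nabla g(x),\log_xy\rangle\ge0$, then $\langle\nabla g(y),\log_yx\rangle\le g(x)-g(y)\le0$. Thus $\nabla g$ is pseudomonotone, and each point of $\Omega$ minimizes $g$ over $C$. Conversely, differentiating along geodesics in $C$ shows that each minimizer lies in $\Omega$. Theorem 1 now applies. □

## 5. A Counterexample

The example is a field whose descent direction points almost exactly at the solution. Negative curvature amplifies the small deviation along the first step. After parallel transport, the second step passes to one side of the solution and ends farther from it than where it began.

**Theorem 3.** *Let $\gamma,\xi,\mu\in(0,1)$, and let $\{\alpha_n\}\subset(0,1)$ tend to zero. Let $M=C$ be the hyperbolic plane of curvature $-1$, let $o\in M$, and let $f\equiv o$. There is a Lipschitz continuous pseudomonotone field $A$ with $\Omega=\{o\}$ such that Algorithm 1 gives $d(x_n,o)\to\infty$ whenever $d(x_1,o)$ is large enough.*

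**Proof.** Orient $M$, and let $Q_\theta$ rotate each tangent plane through the angle $\theta$. These rotations commute with parallel transport. Put $r=d(\cdot,o)$, and let $N=-\nabla r$ be the unit field pointing to $o$. We use the standard formulas

$$\nabla_vN=-\coth r\,\big(v-\langle v,N\rangle N\big),\qquad\nabla_v\nabla\cosh r=(\cosh r)\,v. \tag{10}$$

For $s>0$, define $\psi\in(0,\mu)$ by $\tan(\psi/2)=e^{-s}\tan(\mu/2)$. As $s\to\infty$, we have $\cos(\mu-2\psi)\to\cos\mu<1$. So we can fix $s$ with

$$\Lambda:=\cosh s-\sinh s\,\cos(\mu-2\psi)>3.$$

For example, $\mu=1/2$ and $s=5$ give $\Lambda\approx8.8$. Define

$$A=-\frac s\gamma\min\{r,1\}\,Q_\psi N,\qquad A(o)=0.$$

**Step 1.** We check the assumptions. Since $C=M$, the solutions of (1) are the zeros of $A$, so $\Omega=\{o\}$.

The field $A$ is continuous. On the closed unit ball it equals the smooth field $x\mapsto-(s/\gamma)Q_\psi\log_xo$. Outside that ball, (10) gives $\|\nabla A\|\le(s/\gamma)\coth1$. Integration along geodesics shows that $A$ is Lipschitz continuous.

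By (10), the field $V=Q_\psi\nabla\cosh r$ satisfies $\langle\nabla_vV,v\rangle=\cosh r\,\cos\psi\,\|v\|^2\ge0$. Integration along the geodesic from $x$ to $y$ gives $\langle Vx,\log_xy\rangle\le-\langle Vy,\log_yx\rangle$. Since $A$ is $V$ multiplied by a positive function, $A$ is pseudomonotone.

**Step 2.** We compute one iteration from a point $x$ with $t=r(x)>s+1$. The first trial step $\lambda=\gamma$ gives $y=u=c(s)$, where $c$ is the unit speed geodesic with $c(0)=x$ and $c'(0)=Q_\psi N$. On $[0,s]$ it stays at distance at least $t-s>1$ from $o$.

Write $c'(\tau)=Q_{\varphi(\tau)}N$ with $\varphi(0)=\psi$. By (10), the equation $\nabla_{c'}c'=0$ reads $\varphi'=\coth r(c)\,\sin\varphi$. Hence $\varphi$ increases within $(0,\pi)$, and

$$\tan\frac{\varphi(s)}2=\tan\frac\psi2\,\exp\Big(\int_0^s\coth r(c(\tau))\,d\tau\Big)\longrightarrow\tan\frac\mu2\qquad(t\to\infty).$$

So $\theta:=\varphi(s)-\psi$, which depends only on $t$, tends to $\mu-\psi\in(0,\mu)$. We have

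$$-\gamma P_{y,x}Ax=s\,c'(s),\qquad-\gamma Ay=s\,Q_{-\theta}\,c'(s).$$

For large $t$, therefore,

$$\gamma\|P_{y,x}Ax-Ay\|=2s\sin(\theta/2)<\mu s=\mu\,d(x,y).$$

Thus the line search accepts $\lambda=\gamma$, and $y\ne x$.

Since $u=y$ and $C=M$, the set $T_n$ equals $M$ under both readings in Remark 1. Consequently

$$z=\exp_x(-\gamma P_{x,y}Ay)=\exp_x(s\,Q_{\psi-\theta}N).$$

The hyperbolic law of cosines in the triangle $o,x,z$ gives

$$\frac{\cosh r(z)}{\cosh t}=\cosh s-\tanh t\,\sinh s\,\cos(\theta-\psi)\longrightarrow\Lambda>3.$$

Because $3\cosh t\ge\cosh(t+1)$, there is $t_*>s+1$ such that

$$r(x_n)\ge t_*\ \Longrightarrow\ \lambda_n=\gamma\ \text{ and }\ r(z_n)\ge r(x_n)+1. \tag{11}$$

**Step 3.** We show that the viscosity step cannot offset this growth. Put $t_n=r(x_n)$. Since $f\equiv o$, (11) gives

$$t_{n+1}=(1-\alpha_n)\,r(z_n)\ge(1-\alpha_n)(t_n+1)\quad\text{whenever }t_n\ge t_*.$$

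Choose $n_0$ with $\alpha_n(t_*+1)\le1$ for all $n\ge n_0$. Take any $x_1$ with $t_1\prod_{n<n_0}(1-\alpha_n)\ge t_*$. By induction, $t_n\ge t_*$ for all $n$.

Now fix $R>0$. For all large $n$ we have $\alpha_n(R+1)\le\frac12$, and hence $t_{n+1}\ge\min\{t_n,R\}+\frac12$. So $t_n\ge R$ eventually. Since $R$ is arbitrary, $t_n\to\infty$. □

**Remark 3.** Taking $\alpha_n=1/(n+1)$ contradicts [10, Theorem 1]. The initial value $\lambda_1$ requested there may be taken to be $\gamma$.

The example violates inequality (21) of [10], namely $d(z_n,p)\le d(x_n,p)$. Its derivation in (13)–(20) of [10] treats exponential maps and projections as if they obeyed Euclidean formulas in a comparison triangle. Kristály, Li, López and Nicolae [19] showed that related identifications force $M$ to be flat.

Our field is not a gradient. The example therefore does not decide the minimization statement [10, Theorem 2], although the proof given there relies on the false theorem.

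## 6. Conclusions

The convergence theorem of [10] holds on flat manifolds and fails on the hyperbolic plane, even without constraints. Convergence under (C1)–(C5), with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, is recovered by two changes. The second step is computed in the tangent space at $y_n$, and the line search tests a residual in that space against a tolerance scaled by a local curvature bound. Both changes disappear in the flat case, so one short argument proves the corrected theorem and the Euclidean case of the original.
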